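\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Minimax Rate of Personalized Federated Learning\\ with a Limited Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well $n$ clients with $m$ samples each can learn personalized models in $R$ rounds of communication. For convex Lipschitz losses in high dimension, the minimax excess risk is
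\[
\rho\min\Big\{\zeta,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{nm}}+\frac1{R\sqrt m},
\]
where $\zeta$ is the gradient diversity and $\rho$ is the spread of the local optima. The lower bound holds for every protocol, with unlimited local computation and with messages whose length is exponential in a power of the dimension. Its last term is present even when all clients sample from one distribution. Thus $\widetilde\Theta(\sqrt n)$ rounds are necessary and sufficient to match centralized training on IID data. For $H$-smooth losses with bounded gradient diversity we also find the minimax rate, and the number of rounds on IID data becomes $\widetilde\Theta(1+\min\{\sqrt n,\sqrt H(n/m)^{1/4}\})$. The upper bounds are attained by one algorithm, which sends one vector per client per round and is not told the heterogeneity. The lower bound embeds number-on-the-forehead pointer jumping in a stochastic convex problem.
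\end{abstract}

\section{Introduction}\label{sec:intro}

A client joins a federation because its own sample is small \citep{mcmahan}. Two things limit what it can gain. The other clients may have different distributions, and their data can be reached only through a few rounds of messages. Personalized federated learning addresses the first difficulty by giving each client its own model. \citet{deng} proposed to mix a local and a global model with a learned weight. They bounded the generalization error of an ideal mixture and, separately, the optimization error of a method that communicates rarely. The question behind both analyses is the following.
\begin{quote}
\emph{Given the number of clients, the local sample size, the heterogeneity and the number of rounds, what is the best test error that any method can reach, and how much personalization does it take?}
\end{quote}

The hard part is the dependence on the number of rounds. It is already hard for identically distributed clients, where the question goes back to \citet{shamirsrebro}: how many rounds are needed to match a learner that sees all the data? Known lower bounds on rounds restrict the algorithm to an oracle, or to a linear span of gradients. A client that stores its data is subject to neither restriction. Many of these bounds also give different clients adversarially chosen pieces of the objective, which does not happen with IID data. \citet{arjevani} point out both limitations of their results.

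In this paper we answer the question for convex losses in high dimension, up to logarithmic factors. With Lipschitz losses, $R$ rounds give a client the accuracy of about $m\min\{n,R^2\}$ samples, unless heterogeneity intervenes first. With $H$-smooth losses, the error due to limited communication is $\min\{1/(R\sqrt m),H/(R^2m)\}$. The main contribution is the lower bound, which assumes nothing about what the clients compute or what their messages mean. The matching algorithm is assembled from known ingredients. Its analysis gives a simple rule for the degree of personalization: \emph{treat a budget of $R$ rounds as an additional spread of $1/R$ among the local optima.}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and states the minimax rates. Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:analysis} gives its guarantees and the lower bound on rounds. Section~\ref{sec:discussion} draws further consequences and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

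\section{Related Work}\label{sec:related}

Earlier results treat either the statistical limits of personalization or the communication needed by a restricted class of optimizers. We group them accordingly, and then list the techniques that we borrow.

\paragraph{Statistical theory of personalization:} \citet{deng} and \citet{mansour} give generalization bounds for interpolating local and global models. Regularizing personal models toward a common center goes back to \citet{evgeniou}. It was analyzed for learning-to-learn by \citet{denevi} and used in federated learning by \citet{hanzelyrichtarik} and \citet{dinh}. \citet{chen} study minimax rates for smooth, strongly convex personalized learning, using stability, with no limit on communication. Closest to our question, \citet{yu} quantify how the regularization weight trades statistical accuracy against the rounds used by their algorithm. Their minimax guarantee concerns accuracy. It does not show that other protocols face the same trade-off.

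\paragraph{Distributed learning from IID data:} One-shot averaging \citep{zhangduchi}, DANE \citep{dane} and DiSCO \citep{disco} use the statistical similarity of local samples to save rounds. \citet{lee} solve a smooth, strongly convex empirical problem with condition number $\kappa$ in $\widetilde O(1+\sqrt{\kappa/m})$ rounds, when each machine also stores resampled data; see also \citet{wang}. Their bound anticipates the smooth branch of our upper bound. We prove a version that needs no shared samples and tolerates heterogeneity.

\paragraph{Lower bounds for restricted algorithms:} \citet{arjevani} bound the number of rounds under a span assumption, and \citet{hanzely} do so for a personalized objective. \citet{lee} give a lower bound for randomly partitioned data. It is the closest predecessor of ours, but it concerns training error and a restricted family of gradient-based methods. \citet{woodworth18,woodworth21} prove lower bounds in oracle models of intermittent communication. The latter paper notes that the additional structure of statistical learning may allow faster methods.

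\paragraph{Lower bounds for arbitrary protocols:} \citet{tsitsiklis}, \citet{braverman} and \citet{alistarh} show that a number of bits roughly linear in the dimension is needed per client. That many bits fit in a single round. Lower bounds for one round appear in \citet{arjevani} and \citet{saleh}. We know of no earlier result showing that a polynomial number of rounds is necessary for convex learning from IID data by arbitrary protocols.

\paragraph{Techniques:} Our lower bound rests on the pointer jumping theorem of \citet{viola}. Lemma~\ref{lem:jump} is a low-probability version of it, proved by their method. Pointer jumping has been used for randomly partitioned inputs \citep{chakrabarti}, and related round elimination arguments for linear programming \citep{assadi}. Splitting a chain of constraints among components, and taking orthogonal copies of it, follows \citet{arjevani}, \citet{woodworth16} and \citet{lee}. Convex losses built from exponentially many nearly orthogonal vectors appear in \citet{feldman}. Our upper bounds use stability \citep{bousquet,shalev}, Peaceman--Rachford splitting \citep{giselsson,pathak}, the local model of DANE, contracting proximal steps \citep{doikov}, and the variance cancellation of \citet{katyusha}.

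\section{Personalized Learning under a Round Budget}\label{sec:model}

There are $n\ge2$ clients. Client $i$ holds $m\ge2$ samples from a distribution $\mathcal D_i$, and all samples are independent. A sample $\xi$ specifies a loss $f(\cdot;\xi):\R^d\to\R$, which the client knows completely. Models lie in the Euclidean unit ball $\W$. We write
\[
f_i(w)=\E_{\xi\sim\mathcal D_i}f(w;\xi),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad \Lambda=\log(4nm).
\]
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{assumption}[Losses]\label{ass:loss}
Every loss is convex and $1$-Lipschitz on $\R^d$, and its gradient is $H$-Lipschitz. Here $H\in(0,\infty]$, and $H=\infty$ means that differentiability is not required.
\end{assumption}
Other radii and Lipschitz constants follow by rescaling.

\subsection{Protocols and personalized models}

\begin{definition}[Protocol]
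In each of the $R\ge1$ rounds of an $(R,B)$-protocol, all clients simultaneously publish at most $B$ bits each. A message is an arbitrary function of the sender's data, all messages of earlier rounds, and shared or private randomness. After round $R$, client $i$ outputs a model $\hat v_i\in\W$ as a function of the same information. The excess risk is
\[
\Exc=\frac1n\sum_{i=1}^n\Big(\E f_i(\hat v_i)-\min_{\W}f_i\Big).
\]
\end{definition}
Every client can simulate a server that holds no data. The definition therefore covers server-based methods, with an unlimited downlink.

\begin{definition}[Heterogeneity]
An instance has \emph{gradient diversity} at most $\zeta$ if every $f_i-F$ is $\zeta$-Lipschitz on $\W$. It has \emph{spread} at most $\rho$ if there are $v_i^*\in\argmin_\W f_i$ and $w\in\W$ with $\frac1n\sum_i\|v_i^*-w\|^2\le\rho^2$.
\end{definition}
These are unsquared counterparts of the two heterogeneity measures of \citet{deng}. The values $\zeta=2$ and $\rho=1$ impose no restriction, and identically distributed clients have $\zeta=\rho=0$.

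Let $\MM(\zeta,\rho,H)$ be the infimum, over $(R,B)$-protocols, of the largest excess risk on instances with these parameters. We work in the regime
\begin{equation}\label{eq:regime}
B\ge C_0\,d\log(nmd)\qquad\text{and}\qquad d\ge C_0\,m\,(R\log n)^6\log(2B),
\end{equation}
where $C_0$ is a large universal constant. The upper bounds use only the first condition, which says that a vector fits in a message. The lower bounds use only the second. Once $d$ exceeds a polynomial in $m$, $R$ and $\log n$, the regime contains every message length from one vector up to $2^{\sqrt d}$ bits.

\subsection{Generalization guarantees}

\begin{theorem}[Minimax rate for Lipschitz losses]\label{thm:main}
Under \eqref{eq:regime}, for all $\zeta\ge0$ and $\rho\in[0,1]$,
\begin{align*}
\MM(\zeta,\rho,\infty)&\ge c\left(\rho\min\Big\{\zeta,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{nm}}+\frac1{R\sqrt m\,\log n}\right),\\
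\MM(\zeta,\rho,\infty)&\le C\left(\rho\min\Big\{\zeta,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{nm}}+\frac{\Lambda}{R\sqrt m}\right).
\end{align*}
The protocol in the upper bound does not depend on $\zeta$ or $\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The three terms are the costs of heterogeneity, of finite data, and of limited interaction. The first is a product, so collaboration helps as soon as either measure of heterogeneity is small. The third cannot be removed by more local work, longer messages, or polynomially many additional clients.

For smooth losses the third term changes. Define
\[
\psi_H(s)=\min\Big\{\frac1{s\sqrt m},\ \frac{H}{s^2m}\Big\}.
\]

\begin{theorem}[Minimax rate for smooth losses]\label{thm:mainsmooth}
Under \eqref{eq:regime}, for all $\zeta\ge0$ and $H>0$,
\[
\MM(\zeta,1,H)\ge c\left(\min\Big\{\zeta,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{nm}}+\psi_H(R\log n)\right).
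\]
If $R\ge20\Lambda$, then a protocol that does not depend on $\zeta$ gives
\[
\MM(\zeta,1,H)\le C\left(\min\Big\{\zeta,\frac1{\sqrt m}\Big\}+\frac1{\sqrt{nm}}+\psi_H(R/\Lambda)\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In both theorems, the last two terms of the lower bound are proved with identically distributed clients. Solving $\psi_H(s)=1/\sqrt{nm}$ therefore gives the following answer to the question of \citet{shamirsrebro}.

\begin{corollary}[Rounds needed for linear speedup]\label{cor:rounds}
Suppose that all clients have the same distribution, and let $R^*=\min\{\sqrt n,\sqrt H(n/m)^{1/4}\}$. Under \eqref{eq:regime}, worst-case excess risk $O(1/\sqrt{nm})$ requires $\Omega(R^*/\log n)$ rounds and is attained in $O((1+R^*)\Lambda)$ rounds.
\end{corollary}

For example, when $H=1$, polylogarithmically many rounds match centralized training exactly when $n$ is at most $m$ times a polylogarithmic factor.

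\paragraph{Optimal degree of personalization.} The algorithm behind Theorem~\ref{thm:main} ties each personal model to a shared center with a quadratic penalty of weight $\lambda$. When only the spread is bounded, the rate is attained by
\[
\lambda\asymp\frac1{\sqrt m}\min\Big\{\frac1\rho,\ \sqrt n,\ \frac R\Lambda\Big\}.
\]
A stronger tie reduces overfitting to the local sample. It also increases the bias and the number of rounds needed to find the center. The best weight thus depends on the round budget even when the clients are identically distributed.

\begin{remark}
The hard losses have long descriptions. This is unavoidable, since a client whose data fit in one message would simply publish them. Our lower bound therefore makes no claim about special families, such as generalized linear models. It also needs the dimension to exceed the local sample size.
\end{remark}

\section{Optimization Method}\label{sec:method}

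To lighten notation, in this section, in Theorems~\ref{thm:oracle} and~\ref{thm:anchor}, and in Appendix~\ref{app:upper}, each client has $m\ge1$ training samples and $m$ further validation samples. Replacing $m$ by $\lfloor m/2\rfloor$ changes only constants. We subtract $f(0;\xi)$ from each loss, so that $|f|\le1$ on $\W$. We write $\hat f_i$ for the training loss of client $i$. Every transmitted vector or number is rounded coordinatewise toward zero, with Euclidean error at most $1/(nm)$. By \emph{local training} we mean minimizing $\hat f_i(v)+\|v\|^2/\sqrt m$ over $\W$.

\subsection{Personalized splitting}

For a \emph{coupling level} $K\in[1,\sqrt n]$, put
\[
\lambda=\frac K{\sqrt m},\qquad\mu=\frac1{K\sqrt m},\qquad\gamma=\frac1{\sqrt{\mu(\lambda+\mu)}}.
\]
Algorithm~\ref{alg:split} applies Peaceman--Rachford splitting to
\begin{equation}\label{eq:joint}
\min_{w\in\R^d,\ v_1,\dots,v_n\in\W}\ \frac1n\sum_{i=1}^n\Big(\hat f_i(v_i)+\frac\lambda2\|v_i-w\|^2\Big)+\frac\mu2\|w\|^2 .
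\end{equation}
After the $v_i$ are minimized out, the problem in $w$ has condition number at most $1+K^2$, whatever the losses are.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Personalized splitting at level $K$}\label{alg:split}
Set $z_i=0$ for all $i$. A \emph{local solve} by client $i$ computes
$(w_i,v_i)=\argmin_{w\in\R^d,\,v\in\W}\ \hat f_i(v)+\frac\lambda2\|v-w\|^2+\frac\mu2\|w\|^2+\frac1{2\gamma}\|w-z_i\|^2$.\;
\For{$\lceil2K\Lambda\rceil$ rounds}{
Every client does a local solve and sends $y_i=2w_i-z_i$.\;
Every client sets $z_i\leftarrow2\bar y-y_i$, where $\bar y$ is the average message.\;
}
Every client does one more local solve and outputs $v_i$.\;
\end{algorithm2e}

\subsection{Anchored steps for smooth losses}

When $H<\infty$, one client can supply the curvature of the objective while other clients supply its gradient. Suppose that $n\ge100$ and $R\ge20\Lambda$, and put
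\begin{gather*}
T=2\big\lceil\min\{R/10,\sqrt n\}\big\rceil,\qquad b=\Big\lfloor\frac n{4T}\Big\rfloor,\qquad\sigma=\frac1{\sqrt{bm}},\\
A=\frac{32H}m+\sigma T^{3/2},\qquad\tau_t=\frac2{3+\max\{t-T/2,\,1\}}.
\end{gather*}
Then $b\ge1$ and $1+T(b+1)\le n$, so Algorithm~\ref{alg:anchor} never runs out of unused clients. It takes $2T+1$ rounds.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Anchored proximal steps}\label{alg:anchor}
One client publishes its locally trained model $x_0=z_0$.\;
\For{$t=1,\dots,T$}{
$b$ unused clients publish $\nabla\hat f_i(x_{t-1})$. Let $g_t$ be the average message.\;
Another unused client $j$ forms $\tilde f(y)=\hat f_j(y)+\ip{g_t-\nabla\hat f_j(x_{t-1})}{y}$ and publishes
$z_t=\argmin_{z\in\W}\ \tilde f\big((1-\tau_t)x_{t-1}+\tau_tz\big)+\frac{A\tau_t^2}2\|z-z_{t-1}\|^2$.\;
Set $x_t=(1-\tau_t)x_{t-1}+\tau_tz_t$.\;
}
Every client outputs $x_T$.\;
\end{algorithm2e}

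\subsection{Adaptive choice of the coupling level}\label{sec:adaptive}

The \emph{adaptive protocol} is the following. If $R<20\Lambda$, use local training. Otherwise let $\bar K=\min\{\sqrt n,R/(20\Lambda)\}$ and form a list of candidates.
\begin{itemize}
\item For each power of two $K\in[1,\bar K]$, run Algorithm~\ref{alg:split}. This candidate has penalty $1/(K\sqrt m)$.
\item If $H<\infty$ and $n\ge100$, run Algorithm~\ref{alg:anchor}. This candidate has penalty $1/\sqrt{nm}$.
\end{itemize}
Each client then publishes the validation loss of its own model under each candidate, one number per round. All clients adopt the candidate with the smallest sum of average validation loss and penalty. Averaging over clients matters here, because the validation noise of one client is as large as the error of local training.

The runs of Algorithm~\ref{alg:split} take at most $6\bar K\Lambda\le0.3R$ rounds. Algorithm~\ref{alg:anchor} takes at most $0.4R+5$, and validation takes at most $2\Lambda\le0.1R$. Since $R\ge40$, the total is at most $R$.

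\section{Convergence Analysis}\label{sec:analysis}

We first state the guarantees of the two algorithms, in terms of population risk. We then show that no protocol converges substantially faster.

\subsection{Lipschitz loss}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
The adaptive protocol uses messages of $O(d\log(2nmd))$ bits. For every instance and all $v_1,\dots,v_n\in\W$, with mean $\bar v$, its outputs satisfy
\[
\frac1n\sum_i\E f_i(\hat v_i)\le\frac1n\sum_if_i(v_i)+\frac C{\sqrt m}\left[\Big(\frac1n\sum_i\|v_i-\bar v\|^2\Big)^{1/2}+\frac1{\sqrt n}+\frac\Lambda R\right].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

No similarity between the clients is assumed. The comparator may be the best global model, the collection of local optima, or any mixture of the two.

\subsection{Smooth loss}

\begin{theorem}[Convergence of anchored steps]\label{thm:anchor}
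Let $H<\infty$, $n\ge100$ and $R\ge20\Lambda$. If the gradient diversity is at most $\zeta$, then Algorithm~\ref{alg:anchor} satisfies
\[
\E F(x_T)-\min_\W F\le C\Big(\zeta+\frac1{\sqrt{nm}}+\frac H{mT^2}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:anchor}.
\end{proof}

\subsection{A lower bound for all protocols}

\paragraph{Technical challenges.} The usual hard instance is a chain of constraints, each linking one hidden vector to the next. It fails here for two reasons. First, a client can publish all the vectors that it knows. We therefore replace the chain by a tree in which every node points to one of its children. Only the path from the root matters, and a client that does not know the path cannot tell which pointers to publish. Second, IID clients hold overlapping information, so their inputs are far from independent. We deal with this by granting each client everything except one of every $\ell=O(\log n)$ layers of the tree. This turns the protocol into a number-on-the-forehead game, in which one round advances at most $\ell$ layers. A client with $m$ samples would see every layer of a single tree, so we use about $m/\ell$ trees in orthogonal subspaces. This accounts for the dependence on $m$.

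\begin{theorem}[Lower bound for IID clients]\label{thm:lower}
Assume the second condition in \eqref{eq:regime}. Let $\ell=\min\{\lceil\log_2(4n)\rceil,m+1\}$ and $k=(R+1)\ell$. For every $H\in(0,\infty]$ and every $(R,B)$-protocol, there is a distribution $\mathcal D$ satisfying Assumption~\ref{ass:loss} such that, when $\mathcal D_1=\dots=\mathcal D_n=\mathcal D$,
\[
\Exc\ge\frac1{256}\min\Big\{\frac1{k\sqrt m},\ \frac H{k^2m}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
In the hard instance, one model has zero loss on every sample. The proof also uses only the marginal law of each client's sample. The bound therefore remains valid if the clients hold fixed, overlapping subsets of size $m$ of a common IID pool.
\end{remark}

\section{Discussion and Extensions}\label{sec:discussion}

\paragraph{Comparison with a global model.} Suppose that $\rho=0$, so that one model is optimal for every client, although the distributions may differ. With unlimited communication there would be no reason to personalize. With limited communication there is.

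\begin{corollary}\label{cor:global}
Assume \eqref{eq:regime}, and let $H=\infty$, $\rho=0$ and $\zeta=2$. Every $(R,B)$-protocol in which all clients output the same model has worst-case excess risk at least $1/(80R)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

On this class, a global model needs $\Omega(\sqrt{nm})$ rounds to reach the statistical rate $1/\sqrt{nm}$. By Theorem~\ref{thm:main}, personalized models reach it in $O(\sqrt n\,\Lambda)$ rounds.

\paragraph{Strongly convex losses.} The lower bound extends to the smooth, strongly convex setting in which much of the earlier analysis takes place.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, let $\mu=1/(256k\sqrt m)$. Every $(R,B)$-protocol has excess risk at least $c/(\mu mk^2)$ on some IID instance whose losses are $2$-Lipschitz on $\W$, are $\mu$-strongly convex, and have condition number at most $1+256mk^2$.
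\end{corollary}
\begin{proof}
Take $H=k\sqrt m$ in Theorem~\ref{thm:lower}, so that its bound equals $\mu$. Add $\frac\mu2\|w\|^2$ to every loss, which clients can do without communicating. This lowers the excess risk of any model in $\W$ by at most $\mu/2$. What remains is $\mu/2=1/(2\cdot256^2\mu mk^2)$.
\end{proof}

Centralized training has error $O(1/(\mu nm))$ \citep{shalev}. Matching it on all problems with condition number $\kappa$ therefore takes $\Omega(\min\{\sqrt n,\sqrt{\kappa/m}\}/\log n)$ rounds. So the dependence $\sqrt{\kappa/m}$ found by \citet{lee} is necessary for arbitrary protocols, and for test error, as long as $\kappa\le nm$.

\paragraph{Comparison with gradient oracles.} For smooth problems accessed through a general stochastic gradient oracle, \citet{woodworth21} show that a method which improves substantially on a single machine must pay about $H/R^2$. Theorem~\ref{thm:mainsmooth} shows what is gained from full access to smooth convex sample losses. This term becomes smaller by a factor $m$, and up to logarithms by no more.

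\section{Conclusion and Future Work}\label{sec:conclusion}

We characterized the trade-off between data, heterogeneity and rounds in high-dimensional convex personalized learning, over all protocols and up to logarithmic factors. Three questions remain. The first is the exact logarithmic dependence. The second is the rate when the dimension is smaller than the local sample size. The third is the rate for smooth losses with small spread and large gradient diversity, where Theorems~\ref{thm:oracle} and~\ref{thm:lower} apply but need not match.

\appendix

\section{Proof of the Lower Bound on Rounds}\label{app:lower}

We first prove the pointer jumping lemma. We then build the losses and show that a good model would win the pointer jumping game.

\subsection{Pointer jumping}

The nodes at depth $j$ of the complete $N$-ary tree are the strings in $[N]^j$. \emph{Layer} $j$ is a uniformly random table $\pi_j:[N]^{j-1}\to[N]$, and the layers are independent. For a node $u$ at depth $j-1$, write $u^+=(u,\pi_j(u))$ for the child to which it points. The \emph{path} starts at the root $u_0$ and continues by $u_j=u_{j-1}^+$.

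In the game of depth $k'$, players $1,\dots,k'$ act once each, in this order. Player $j$ sees all earlier messages and every layer \emph{except} $\pi_j$. Each player but the last publishes $B'$ bits. The last player guesses $\pi_{k'}(u_{k'-1})$.

\begin{lemma}[After Viola and Wigderson]\label{lem:jump}
Let $k,B',a$ be positive integers, and put $s=2kB'$ and $N=s\,2^{2k(2a+3)}$. In a game of depth $k'\le k$, every randomized strategy wins with probability less than $2^{1-a}$.
\end{lemma}

\begin{proof}
Consider also the game with $M$ independent trees. There player $j$ misses layer $j$ of every tree, and the last player must guess all $M$ answers.

Suppose that the lemma fails. Put $\eta=1/(2k)$ and $a_i=a-1+i/k$. We show by induction on $i=0,\dots,k'-1$ that there is a deterministic strategy for $M_i$ trees of depth $k'-i$, where
\[
(1-\eta)^is^i\le M_i\le s^i,
\]
whose messages have $B's^i$ bits and which wins with probability at least $2^{-a_is^i}$. Note that $M_i\ge s^i/2$ and $a_i\le a$ throughout. The case $i=0$ follows by fixing the coins.

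Take the strategy for some $i<k'-1$. Run it $s$ times, with independent first layers and with the same remaining layers. Given the remaining layers, the runs are independent and identically distributed. By Jensen's inequality, all of them win with probability at least $2^{-a_is^{i+1}}$.

The $s$ first layers consist of $sM_i$ pointers. Reveal these one at a time. Each repeats an earlier pointer of the same root with conditional probability at most $s/N$. Hence the probability of at least $\eta sM_i$ repeats is at most
\[
2^{sM_i}(s/N)^{\eta sM_i}=2^{-(2a+2)sM_i}\le2^{-(a+1)s^{i+1}}\le\tfrac12\,2^{-a_is^{i+1}}.
\]
We can therefore fix the $s$ first layers so that they point to at least $M_{i+1}=\lceil(1-\eta)sM_i\rceil$ distinct nodes, and all runs win with conditional probability at least $\frac122^{-a_is^{i+1}}$.

The first player does not see the first layer, so he sends the same message in all runs. For some fixed string, the probability that he sends this string and all runs win is at least
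\[
2^{-a_is^{i+1}-1-B's^i}\ge2^{-a_{i+1}s^{i+1}},
\]
because $1+B's^i\le s^{i+1}/k$. Keep the subtrees below $M_{i+1}$ of the distinct nodes. By averaging, fix all other subtrees without decreasing this probability.

The kept subtrees are independent uniform trees of depth $k'-i-1$. On them, the remaining players simulate all $s$ runs as though the first player had sent the fixed string. Their messages have $B's^{i+1}$ bits. If he would indeed have sent that string and all runs win, then the last player obtains the answer for every kept subtree. This completes the induction.

For $i=k'-1$, a single player who sees nothing must guess $M_i$ independent uniform symbols. He wins with probability $N^{-M_i}\le N^{-s^i/2}<2^{-as^i}$, a contradiction.
\end{proof}

\subsection{The losses}\label{app:construction}

The construction has integer parameters $q\ge1$ and $\ell\ge2$. Put
\[
k=(R+1)\ell,\qquad\theta=\frac1{\sqrt{qk}},\qquad\delta=\frac1{64k},\qquad G=\frac1{\sqrt{R+1}}.
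\]
Take $N$ from Lemma~\ref{lem:jump} with $B'=nB$ and $a=\lceil\log_2(1024k)\rceil$. Then $2^{1-a}\le1/(512k)$.

Give every node $u$ of depth $1,\dots,k$ a public unit vector $e_u\in\R^D$, such that $|\ip{e_u}{e_{u'}}|\le\delta$ for distinct nodes of equal depth. Such vectors exist for $D=\lceil4\delta^{-2}k\log N\rceil$, by Hoeffding's inequality and a union bound applied to normalized random sign vectors at each depth.

A model consists of $q$ \emph{blocks}. Block $\beta$ is $x^\beta=(x_1^\beta,\dots,x_k^\beta)\in(\R^D)^k$, and any further coordinates are ignored. Each block has its own independent random layers $\pi_1,\dots,\pi_k$. Within a block, define the closed convex sets
\begin{align*}
S_1&=\{x:\ \ip{e_{u_1}}{x_1}\ge\theta\},\\
S_j&=\{x:\ \ip{e_u}{x_{j-1}}-\ip{e_{u^+}}{x_j}\le2\delta\theta\ \text{ for all }u\in[N]^{j-1}\},\qquad2\le j\le k.
\end{align*}
The set $S_j$ depends on layer $j$ alone, and constrains only $x_{j-1}$ and $x_j$.

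Let $h(y)=Hy^2/2$ for $0\le y\le G/H$, and $h(y)=Gy-G^2/(2H)$ for larger $y$. For $H=\infty$ let $h(y)=Gy$. This function is convex and increasing, and $h(y)\ge\frac12\min\{Hy^2,Gy\}$. A \emph{type} is a pair $(\beta,r)\in[q]\times[\ell]$, and its loss is
\[
f\big(x;(\beta,r)\big)=\sum_{j\in[k],\ j\equiv r\ (\mathrm{mod}\ \ell)}h\big(\dist(x^\beta,S_j^\beta)\big).
\]
Each summand is $G\dist(\cdot,S_j^\beta)$ if $H=\infty$, and its Moreau envelope otherwise. It is therefore convex, $G$-Lipschitz and $H$-smooth. Since $\ell\ge2$, the $R+1$ summands depend on disjoint coordinates. Hence the loss satisfies Assumption~\ref{ass:loss}.

Consider the point with $x_j=\theta e_{u_j}$ in every block. It has norm one and lies in $S_1$. It also lies in each $S_j$ with $j\ge2$. Indeed, the left side of the constraint is zero for $u=u_{j-1}$. For any other $u$ we have $u^+\ne u_j$, so the left side is at most $2\delta\theta$. All losses vanish at this point.

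We will use $q\le2m$ and $k\le12R\log n$. Then $\log N\le C(R\log n)^2\log(2B)$, and the number of coordinates used is $qkD\le Cm(R\log n)^6\log(2B)$. This is at most $d$ by \eqref{eq:regime}.

\subsection{Proof of useful lemmas}

Say that a model \emph{hits} a block if $\ip{e_{u_k}}{x_k}\ge\theta/2$ in that block. Call the block \emph{light} for the model if $\|x_k\|^2\le8/q$.

\begin{lemma}\label{lem:miss}
If a model does not hit a block, then in that block
\[
\sum_{j=1}^kh\big(\dist(x,S_j)\big)\ge\frac12\min\Big\{\frac{H\theta^2}{16k},\ \frac{G\theta}4\Big\}.
\]
\end{lemma}
\begin{proof}
Put $c_0=\theta$ and $c_j=\ip{e_{u_j}}{x_j}$. The constraint of $S_j$ that lies on the path has a normal of length at most $\sqrt2$. Hence $\sqrt2\dist(x,S_j)\ge c_{j-1}-c_j-2\delta\theta$ for every $j$. Summing and using $c_k<\theta/2$ gives
\[
\sum_j\dist(x,S_j)\ge\frac{\theta/2-2k\delta\theta}{\sqrt2}\ge\frac\theta4.
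\]
By Jensen's inequality, the sum in the lemma is at least $k\,h(\theta/(4k))$.
\end{proof}

\begin{lemma}\label{lem:hit}
Fix the types of all samples. Suppose that every client lacks at least one of the $\ell$ types of block $\beta$. Then, for every $(R,B)$-protocol and every client $i_0$,
\[
\Pr\big(\hat v_{i_0}\text{ hits }\beta\text{ and }\beta\text{ is light for }\hat v_{i_0}\big)\le\tfrac18 .
\]
\end{lemma}
\begin{proof}
For each client $i$, choose a type $(\beta,r(i))$ that it lacks. Its losses then do not depend on any layer $j\equiv r(i)\pmod\ell$ of block $\beta$.

Let $k'=R\ell+r(i_0)\le k$. We give a strategy for the game on the first $k'$ layers of block $\beta$. The later layers, the other blocks and all coins of the protocol serve as shared randomness.

For $1\le t\le R$ and $1\le r\le\ell$, player $(t-1)\ell+r$ publishes the round-$t$ messages of all clients with $r(i)=r$. He can compute these messages. The data of those clients do not involve the layer that he misses, and all messages of earlier rounds have already been published. He needs at most $nB$ bits. Players $R\ell+1,\dots,k'-1$ publish nothing. For the same reason as above, player $k'$ can compute the output $\hat v_{i_0}$.

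Let $x_k$ be the last part of block $\beta$ in this output. Player $k'$ lists all leaves $u\in[N]^k$ with $\ip{e_u}{x_k}\ge\theta/2$. Suppose that the block is light, so that $\|x_k\|^2\le8k\theta^2$, and let $L$ be the length of the list. Then
\[
\frac{L\theta}2\le\Big\|\sum_{u\text{ listed}}e_u\Big\|\,\|x_k\|\le\sqrt{L+\delta L^2}\,\sqrt{8k}\,\theta .
\]
Thus $L^2\le32kL+L^2/2$, and $L\le64k$.

The player picks a listed leaf uniformly at random and guesses its symbol in position $k'$. If the list is empty he guesses arbitrarily. When the block is hit, the list contains $u_k$, whose symbol in that position is $\pi_{k'}(u_{k'-1})$. So he wins with probability at least $1/(64k)$ times the probability in the statement. By Lemma~\ref{lem:jump}, he wins with probability less than $1/(512k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\ell$ as in the theorem and $q=\lceil2m/\ell\rceil$. Then $2m\le q\ell\le4m$, $q\le2m$ and $k\le12R\log n$. Given the layers, let $\mathcal D$ be uniform on the $q\ell$ types. The sampled types are independent of the layers. The common risk is
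\[
F(x)=\frac1{q\ell}\sum_{\beta=1}^q\sum_{j=1}^kh\big(\dist(x^\beta,S_j^\beta)\big),\qquad\min_\W F=0.
\]

Fix a block. If $\ell=m+1$, no client can hold all its types. Otherwise, a union bound over the positions of these types in a client's sample shows that the client holds all of them with probability at most $(m/(q\ell))^\ell\le2^{-\ell}\le1/(4n)$. In either case, the hypothesis of Lemma~\ref{lem:hit} fails with probability at most $1/4$.

Now fix a client $i$. Since $\|\hat v_i\|\le1$, at most $q/8$ blocks are not light. The expected number of blocks that $\hat v_i$ hits is therefore at most $q(\frac14+\frac18+\frac18)=q/2$. By Lemma~\ref{lem:miss},
\[
\E F(\hat v_i)\ge\frac1{4\ell}\min\Big\{\frac H{16qk^2},\ \frac G{4\sqrt{qk}}\Big\}
=\min\Big\{\frac H{64\,q\ell\,k^2},\ \frac1{16\,k\sqrt{q\ell}}\Big\}\ge\frac{\psi_H(k)}{256}.
\]
This expectation includes the random layers. Average over $i$, and choose layers for which the bound holds. \qed

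\subsection{Proof of Corollary~\ref{cor:global}}\label{app:global}

Use the construction with $q=1$, $\ell=2$ and $H=\infty$. Let $\mathcal D_i$ be the point mass on the first type for odd $i$, and on the second type for even $i$. All clients share a minimizer, so $\rho=0$. Each type has weight at least $1/3$ in $F$.

Every client lacks a type, and the single block is always light. By Lemma~\ref{lem:hit}, the common output fails to hit it with probability at least $7/8$. Lemma~\ref{lem:miss} then gives
\[
\Exc\ge\frac78\cdot\frac13\cdot\frac{G\theta}8=\frac7{192\sqrt2\,(R+1)}\ge\frac1{80R}
\]
on average over the layers, and hence for some choice of them. \qed

\section{Proof of Convergence}\label{app:upper}

We use two standard inequalities \citep[Theorems 2.1.5 and 2.1.12]{nesterov}. If $g$ is convex and $L$-smooth on $\R^d$, then
\begin{equation}\label{eq:coco}
g(x)\ge g(y)+\ip{\nabla g(y)}{x-y}+\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2 .
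\end{equation}
If $g$ is also $\mu$-strongly convex, then
\begin{equation}\label{eq:strongcoco}
\ip{\nabla g(x)-\nabla g(y)}{x-y}\ge\frac{\mu L\|x-y\|^2+\|\nabla g(x)-\nabla g(y)\|^2}{\mu+L}.
\end{equation}

\subsection{Proof of useful lemmas}

Let $(w^\circ,v_1^\circ,\dots,v_n^\circ)$ be the solution of \eqref{eq:joint}.

\begin{lemma}[Generalization]\label{lem:gen}
For all $v_1,\dots,v_n\in\W$, with mean $\bar v$,
\[
\frac1n\sum_i\E f_i(v_i^\circ)\le\frac1n\sum_if_i(v_i)+\frac K{2\sqrt m}\cdot\frac1n\sum_i\|v_i-\bar v\|^2+\frac5{K\sqrt m}.
\]
Local training has excess risk at most $2/\sqrt m$ for each client.
\end{lemma}
\begin{proof}
Replace one training sample of client $i$. Let $\Delta w$ and $\Delta v_j$ be the resulting changes in the solution, and put
\[
X=\mu\|\Delta w\|^2+\frac\lambda n\sum_j\|\Delta v_j-\Delta w\|^2 .
\]
The objective is a convex function plus a quadratic form. So each of the two objectives increases by at least $X/2$ when its minimizer is replaced by the other one. The objectives differ only in one loss, which has weight $1/(nm)$. Adding the two inequalities gives $X\le2\|\Delta v_i\|/(nm)$. By Cauchy--Schwarz,
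\[
\|\Delta v_i\|^2\le\big(\|\Delta w\|+\|\Delta v_i-\Delta w\|\big)^2\le\Big(\frac1\mu+\frac n\lambda\Big)X .
\]
Since $K^2\le n$, we obtain
\[
\|\Delta v_i\|\le\frac2{\mu nm}+\frac2{\lambda m}\le\frac4{K\sqrt m}.
\]
Exchanging the sample with an independent copy now gives $\E[f_i(v_i^\circ)-\hat f_i(v_i^\circ)]\le4/(K\sqrt m)$. Finally, $\frac1n\sum_i\hat f_i(v_i^\circ)$ is at most the value of \eqref{eq:joint} at $(\bar v,v_1,\dots,v_n)$. Take expectations and use $\mu\|\bar v\|^2/2\le1/(2K\sqrt m)$.

The objective of local training is $(2/\sqrt m)$-strongly convex. The same argument shows that replacing one sample moves its solution by at most $1/\sqrt m$. The regularizer adds at most $1/\sqrt m$.
\end{proof}

\begin{lemma}[Optimization]\label{lem:opt}
The outputs $\hat v_i$ of Algorithm~\ref{alg:split} satisfy $\frac1n\sum_i\|\hat v_i-v_i^\circ\|\le7/(K\sqrt m)$. Its messages need $O(d\log(2nmd))$ bits.
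\end{lemma}
\begin{proof}
Let
\[
\phi_i(w)=\min_{v\in\W}\Big\{\hat f_i(v)+\frac\lambda2\|v-w\|^2\Big\}+\frac\mu2\|w\|^2 .
\]
The first term is a Moreau envelope. Hence $\phi_i$ is $\mu$-strongly convex and $(\lambda+\mu)$-smooth. Put $\kappa=(\lambda+\mu)/\mu=1+K^2$. A local solve satisfies $z_i=w_i+\gamma\nabla\phi_i(w_i)$, and so $y_i=w_i-\gamma\nabla\phi_i(w_i)$.

For two values of $z_i$, let $p$ and $p'$ be the differences of $w_i$ and of $\gamma\nabla\phi_i(w_i)$. By \eqref{eq:strongcoco}, $\ip p{p'}\ge\frac{\sqrt\kappa}{1+\kappa}(\|p\|^2+\|p'\|^2)$. Therefore
\[
\|p-p'\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\|p+p'\|\le\Big(1-\frac2{3K}\Big)\|p+p'\| .
\]
Thus $z_i\mapsto y_i$ is a contraction. Without rounding, the map $(y_i)\mapsto(2\bar y-y_i)$ is an isometry in the norm $\|z\|_{\rm av}=(\frac1n\sum_i\|z_i\|^2)^{1/2}$.

Since $\sum_i\nabla\phi_i(w^\circ)=0$, the vectors $z_i^\circ=w^\circ+\gamma\nabla\phi_i(w^\circ)$ form a fixed point. Also $w^\circ=\frac\lambda{\lambda+\mu}\cdot\frac1n\sum_iv_i^\circ\in\W$, so $\|\nabla\phi_i(w^\circ)\|\le2(\lambda+\mu)$ and $\|z_i^\circ\|\le1+2\sqrt\kappa\le4K$. Rounding adds an error of at most $2/(nm)$ in each round. After $t$ rounds,
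\begin{equation}\label{eq:contract}
\|z-z^\circ\|_{\rm av}\le4Ke^{-2t/(3K)}+\frac{3K}{nm}.
\end{equation}
For $t=\lceil2K\Lambda\rceil$ this is at most $7K/(nm)\le7/(K\sqrt m)$. The maps $z_i\mapsto w_i$ and $w_i\mapsto v_i$ are proximal maps, hence nonexpansive, and together they send $z_i^\circ$ to $v_i^\circ$. This proves the first claim.

By \eqref{eq:contract}, every message has norm $O(K\sqrt n)=O(n)$. A grid of width $1/(nm\sqrt d)$ therefore gives the stated number of bits.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $L_j$ be the average population risk of the models of candidate $j$ in Section~\ref{sec:adaptive}, and let $p_j$ be its penalty. The selected candidate $J$ satisfies $\E L_J\le\E L_j+2p_j+6/\sqrt{nm}$ for every $j$.
\end{lemma}
\begin{proof}
Let $V_j$ be the reported average validation loss. The validation samples are independent of the candidates, and $|f|\le1$. Including rounding, $\E(V_j-L_j)^2\le4/(nm)$. Put $Z=\sum_j(V_j-L_j)^2/(4p_j)$. Then $|V_j-L_j|\le p_j+Z$ for every $j$, so
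\[
L_J\le V_J+p_J+Z\le V_j+p_j+Z\le L_j+2p_j+2Z .
\]
The levels are powers of two not exceeding $\sqrt n$. Hence $\sum_j1/p_j\le3\sqrt{nm}$ and $\E Z\le3/\sqrt{nm}$.
\end{proof}

\begin{lemma}[Stability for smooth losses]\label{lem:smoothstab}
Let $\varphi(\cdot;\xi)$ be convex and $H$-smooth, and let $\xi_1,\dots,\xi_m,\xi'$ be IID. Let $\hat y$ minimize, over a fixed compact convex set, the sum of $\frac1m\sum_l\varphi(\cdot;\xi_l)$ and a fixed $A$-strongly convex function. If $Am\ge2H$, then
\[
\E\Big[\varphi(\hat y;\xi')-\frac1m\sum_l\varphi(\hat y;\xi_l)\Big]\le\frac8{Am}\,\E Q,\qquad Q=\frac1m\sum_l\|\nabla\varphi(\hat y;\xi_l)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\hat y'$ be the minimizer when $\xi'$ replaces $\xi_1$. Put
\begin{gather*}
\Delta=\|\hat y-\hat y'\|,\qquad Y=\|\nabla\varphi(\hat y;\xi_1)\|+\|\nabla\varphi(\hat y';\xi')\|,\\
X=\varphi(\hat y';\xi_1)-\varphi(\hat y;\xi_1)+\varphi(\hat y;\xi')-\varphi(\hat y';\xi').
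\end{gather*}
By symmetry, the left side of the claim equals $\E X/2$, and $\E Y^2\le4\,\E Q$. Strong convexity and smoothness give $Am\Delta^2\le X\le Y\Delta+H\Delta^2$. Hence $\Delta\le2Y/(Am)$ and $X\le4Y^2/(Am)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

The message length follows from Lemma~\ref{lem:opt}, since all other messages have norm at most one. If $R<20\Lambda$, the bound follows from the guarantee for local training in Lemma~\ref{lem:gen}.

Otherwise put $\varrho^2=\frac1n\sum_i\|v_i-\bar v\|^2$, and note that $\varrho\le1$. For each level $K$ on the list, Lemmas~\ref{lem:gen}, \ref{lem:opt} and~\ref{lem:select} give
\[
\frac1n\sum_i\E f_i(\hat v_i)\le\frac1n\sum_if_i(v_i)+\frac{K\varrho^2}{2\sqrt m}+\frac{14}{K\sqrt m}+\frac6{\sqrt{nm}} .
\]
Take the largest power of two $K\le\min\{\bar K,1/\varrho\}$. Then $K\varrho^2\le\varrho$, and $1/K\le2(\varrho+1/\sqrt n+20\Lambda/R)$. \qed

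\subsection{Proof of Theorem~\ref{thm:anchor}}\label{app:anchor}

Let $w^*$ minimize $F$ over $\W$. We ignore rounding until the end.

\paragraph{One step.} Fix $t$ and condition on the earlier steps. Write $x,z,\tau,g$ for $x_{t-1},z_{t-1},\tau_t,g_t$. Let $\xi_1,\dots,\xi_m$ be the samples of the solving client $j$. They are independent of $g$. Define
\begin{align*}
\varphi(y;\xi)&=f(y;\xi)-f(x;\xi)-\ip{\nabla f(x;\xi)}{y-x},\\
M(y)&=F(x)+\ip g{y-x}+\frac1m\sum_l\varphi(y;\xi_l).
\end{align*}
The function $M$ differs from $\tilde f$ in Algorithm~\ref{alg:anchor} by a constant. Optimality of $z_t$ gives
\[
\tau\ip{\nabla M(x_t)}{z_t-w^*}\le U,\qquad U=\frac{A\tau^2}2\big(\|w^*-z\|^2-\|w^*-z_t\|^2-\|z_t-z\|^2\big).
\]
We have $\tau(z_t-w^*)=(1-\tau)(x_t-x)+\tau(x_t-w^*)$. For the second part, use convexity of $M$. For the first, apply \eqref{eq:coco} to each $\varphi(\cdot;\xi_l)$, whose gradient vanishes at $x$. With $Q=\frac1m\sum_l\|\nabla\varphi(x_t;\xi_l)\|^2$ and $\tau\le1/2$, this gives
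\begin{equation}\label{eq:model}
M(x_t)-(1-\tau)F(x)-\tau M(w^*)+\frac Q{4H}\le U .
\end{equation}

For fixed $y$, let $\bar M(y)$ be the expectation of $M(y)$ over the samples of client $j$. In the variable $y=(1-\tau)x+\tau z'$, where $z'\in\W$, the proximal term is $A$-strongly convex. Since $Am\ge32H$, Lemma~\ref{lem:smoothstab}, applied conditionally on $g$, gives $\E[\bar M(x_t)-M(x_t)]\le\E Q/(4H)$. So the last term on the left of \eqref{eq:model} pays for overfitting:
\[
\E\big[\bar M(x_t)-(1-\tau)F(x)-\tau\bar M(w^*)\big]\le\E U .
\]

Put $\nu=g-\E g$, so that $\E\|\nu\|^2\le\sigma^2$. Then $\bar M(y)=F(y)+\ip\nu{y-x}+e(y)$, where
\[
e(y)=(f_j-F)(y)-(f_j-F)(x)+\ip{\E g-\nabla f_j(x)}{y-x}.
\]
Gradient diversity gives $|e(y)|\le3\zeta\|y-x\|$ on $\W$. Since $\|x_t-x\|\le2\tau$ and $\|w^*-x\|\le2$, the terms involving $e$ contribute at most $12\zeta\tau$. The terms involving $\nu$ sum to $\tau\ip\nu{z_t-w^*}$, and
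\[
-\tau\ip\nu{z_t-w^*}\le\frac{\|\nu\|^2}{2A}+\frac{A\tau^2}2\|z_t-z\|^2-\tau\ip\nu{z-w^*}.
\]
The last term has mean zero. Take full expectations, and write $E_t=\E F(x_t)-F(w^*)$ and $Z_t=\E\|z_t-w^*\|^2$. We obtain
\begin{equation}\label{eq:recursion}
E_t\le(1-\tau_t)E_{t-1}+\frac{A\tau_t^2}2(Z_{t-1}-Z_t)+\frac{\sigma^2}{2A}+12\zeta\tau_t .
\end{equation}

\paragraph{Summation.} Let $\Gamma_t=\prod_{s=t+1}^T(1-\tau_s)$. Then $\sum_{t=1}^T\tau_t\Gamma_t\le1$. Also $\Gamma_0\le2^{-T/2}\le1/\sqrt n$, because $T/2\ge\min\{2\Lambda,\sqrt n\}\ge\frac12\log_2n$. The step sizes satisfy $\tau_{t-1}^2(1-\tau_t)\le\tau_t^2$, so $\tau_t^2\Gamma_t$ is nondecreasing. Since $0\le Z_t\le4$, summation by parts gives
\[
\sum_{t=1}^T\tau_t^2\Gamma_t(Z_{t-1}-Z_t)\le4\tau_T^2\le\frac{64}{T^2}.
\]
Multiplying \eqref{eq:recursion} by $\Gamma_t$ and summing, we get
\[
E_T\le\frac{E_0}{\sqrt n}+\frac{32A}{T^2}+\frac{T\sigma^2}{2A}+12\zeta
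\le\frac{E_0}{\sqrt n}+\frac{1024H}{mT^2}+\frac{33\sigma}{\sqrt T}+12\zeta .
\]
By Lemma~\ref{lem:gen} and gradient diversity, $E_0\le2/\sqrt m+2\zeta$. Since $b\ge n/(8T)$, we have $\sigma/\sqrt T\le\sqrt{8/(nm)}$. This is the claimed bound.

\paragraph{Rounding.} Put $\varepsilon=1/(nm)\le1/T$. Define $\nu$ and $\E g$ from the unrounded gradients, and include their rounding error in $e$. This replaces $3\zeta$ by $3\zeta+\varepsilon$. Rounding $z_t$ keeps it in $\W$, changes $F(x_t)$ by at most $\tau_t\varepsilon$, and changes $Z_t$ by at most $4\varepsilon$. Rounding $x_0$ changes $E_0$ by at most $\varepsilon$. After the weighted summation, the total effect is at most $C\varepsilon+2A\tau_T^2T\varepsilon\le C\varepsilon+32A/T^2$. This changes only the constant. \qed

\section{Proof of the Minimax Rates}\label{app:main}

We prove Theorems~\ref{thm:main} and~\ref{thm:mainsmooth} together.

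\paragraph{Upper bounds.} Apply Theorem~\ref{thm:oracle} with $v_i=v_i^*$. The heterogeneity term is then at most $C\rho/\sqrt m$.

Next, $f_i-f_j$ is $2\zeta$-Lipschitz on $\W$, and $v_j^*$ minimizes $f_j$. Hence $f_i(v_j^*)-f_i(v_i^*)\le2\zeta\|v_i^*-v_j^*\|$. Averaging over $i$ and $j$ gives
\begin{equation}\label{eq:bias}
\min_\W F-\frac1n\sum_if_i(v_i^*)\le4\zeta\rho .
\end{equation}
Apply Theorem~\ref{thm:oracle} again, with every $v_i$ equal to a minimizer of $F$. By \eqref{eq:bias}, the heterogeneity term is now at most $4\zeta\rho$. The better of the two bounds is the upper bound of Theorem~\ref{thm:main}.

Now let $\rho=1$ and $R\ge20\Lambda$. The bound just proved implies the upper bound of Theorem~\ref{thm:mainsmooth} in each of the following cases: $\zeta\ge1/\sqrt m$; $n<100$; $R\ge20\Lambda\sqrt n$; or $\psi_H(R/\Lambda)=\Lambda/(R\sqrt m)$. In the remaining case $T\ge R/(10\Lambda)$, and the bound follows from Theorem~\ref{thm:anchor}, Lemma~\ref{lem:select} and \eqref{eq:bias}.

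\paragraph{Lower bounds.} It suffices to prove each of the three terms separately. IID instances belong to every class considered, and $k\le12R\log n$ in Theorem~\ref{thm:lower}. That theorem therefore gives the terms involving $R$.

The other two terms follow from the standard two-point argument, even with unlimited communication. Suppose that we observe $M$ independent signs with common mean $\omega\vartheta$, where $\omega$ is a uniform sign and $\vartheta\le1/(4\sqrt M)$. The Kullback--Leibler divergence between the two laws is at most $3M\vartheta^2\le3/16$. By Pinsker's inequality, every guess of $\omega$ errs with probability at least $1/4$. Below, $w_{(1)}$ is the first coordinate of $w$.

For the term $1/\sqrt{nm}$, let $f(w;\xi)=-\xi w_{(1)}$. Give all clients signs $\xi$ with mean $\omega\vartheta$, where $\vartheta=1/(4\sqrt{nm})$. A model with $\omega w_{(1)}\le0$ has excess risk at least $\vartheta$. Hence $\Exc\ge\vartheta/4$ on average over $\omega$. These losses are smooth for every $H$.

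For the heterogeneity term, give client $i$ signs with mean $\omega_i\vartheta$, where the $\omega_i$ are independent uniform signs and $\vartheta=\min\{\zeta/2,1/(4\sqrt m)\}$. The data of the other clients are independent of $\omega_i$. Let $f(w;\xi)=|w_{(1)}-\rho\xi|$. Then
\[
f_i(w)=\max\{|w_{(1)}|,\rho\}-\omega_i\vartheta\,\big[w_{(1)}\big]_\rho,
\]
where $[\,\cdot\,]_\rho$ clips to the interval $[-\rho,\rho]$. The gradient diversity is at most $2\vartheta\le\zeta$. The point $(\omega_i\rho,0,\dots,0)$ is a minimizer, so the spread is at most $\rho$. A model with $\omega_iw_{(1)}\le0$ has excess risk at least $\rho\vartheta$. Hence $\Exc\ge\rho\vartheta/4$ on average over the $\omega_i$, which completes Theorem~\ref{thm:main}. For Theorem~\ref{thm:mainsmooth}, use the same distributions with the linear loss $-\xi w_{(1)}$. This gives $\Exc\ge\vartheta/4$. \qed

\end{document}
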